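\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs w}
\newcommand{\x}{\bs x}
\newcommand{\z}{\bs z}
\newcommand{\h}{\bs h}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bg}{\widehat{\bs g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\begin{document}

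\title{Exact Performance Limits of Stochastic Sub-Gradient Learning: An Equipartition Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth risk, the steady-state excess risk of stochastic gradient learning with constant step-size $\mu$ is $\frac{\mu}{4}\Tr(R)$ to first order, where $R$ is the covariance of the gradient noise. For non-smooth risks, Ying and Sayed obtained an upper bound with twice this coefficient and an extra term. This article finds the exact first-order value. We show that every strongly convex semialgebraic or subanalytic risk has a unique symmetric matrix of growth exponents, $\frac12I\le\Theta\le I$, and that the steady-state excess risk is $\frac{\mu}{2}\Ex\bg\tran\Theta\bg+o(\mu)$, where $\bg$ is the stochastic sub-gradient. No active manifold, strict complementarity or continuity of the noise is required, and second moments suffice. Under a further condition, met by SVM, LASSO and Total-Variation problems, we also determine the limiting distribution, the mean-square deviation and the effect of exponential smoothing. Closed-form expressions are derived for the LASSO, SVM and group LASSO problems.
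\end{abstract}

\begin{IEEEkeywords}
Sub-gradient, constant step-size, steady state, excess risk, growth exponents, exponential smoothing, SVM, LASSO, Total Variation.
\end{IEEEkeywords}

\section{Introduction}
A learning algorithm with a constant step-size $\mu$ keeps fluctuating around the minimizer of its risk. Its quality is measured by the steady-state excess risk (ER) and mean-square deviation (MSD). If the risk is smooth, with Hessian $H$ and gradient noise covariance $R$ at the minimizer, both are known to first order \cite{pflug,sayed}:
\begin{equation}\label{eq.smooth}
\ER=\frac{\mu}{4}\Tr(R)+o(\mu),\qquad \MSD=\frac{\mu}{2}\Tr(H^{-1}R)+o(\mu).
\end{equation}
Many risks of interest are not differentiable at their minimizer. Ying and Sayed \cite{ying} studied the stochastic sub-gradient recursion under conditions weak enough to include SVM, LASSO and Total-Variation problems. They showed that it reaches, at a linear rate, a regime in which
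\begin{equation}\label{eq.ys}
\ER\le\frac{\mu}{2}(\sigma^2+f^2).
\end{equation}
Here $\sigma^2$ bounds the noise variance and $f^2$ bounds the squared jumps of the sub-gradient. They pointed out that (\ref{eq.ys}) differs from (\ref{eq.smooth}) by the term $f^2$ and by a factor of two. We determine how much of each difference is real.

\subsection{The Significance of Exact Steady-State Expressions}
An upper bound cannot rank two designs, and it does not tell which directions of the parameter space produce the error. The usual route to an exact expression is to rescale the error by $\sqrt\mu$ and linearize. That route fails here for three reasons. First, the iterate moves across a kink on the scale $\mu$. This motion disappears under the usual rescaling, yet it contributes to the risk at first order. Second, intermediate scales occur: the group LASSO can fluctuate on the scale $\mu^{3/4}$. Third, the small fluctuations exert a force on the large ones, so they cannot be ignored even when only the MSD is wanted.

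\subsection{Contributions and Relation to Prior Literature}
Our main result, Theorem~\ref{thm.er}, states that
\begin{equation}\label{eq.main}
\ER=\frac{\mu}{2}\,\Ex\bg\tran\Theta\,\bg+o(\mu).
\end{equation}
The symmetric matrix $\Theta$ depends on the risk alone. It has eigenvalue $\theta$ in a direction in which the sublevel set at excess risk $t$ has width of order $t^{\theta}$. Thus $\theta=\frac12$ in a smooth direction and $\theta=1$ across a kink, and the coefficients in (\ref{eq.smooth}) and (\ref{eq.ys}) are the two extreme cases of one law. Lemma~\ref{lem.theta} shows that $\Theta$ exists for every strongly convex semialgebraic or subanalytic risk, however degenerate its minimizer.

The second contribution, Theorem~\ref{thm.law}, gives the limiting distribution and the MSD under an additional structural condition. The limit can involve reflection, a discrete Markov chain across the kinks, and forces between scales. The third contribution, Corollary~\ref{cor.smooth}, evaluates the exponential smoothing proposed in \cite{ying}.

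Earlier steady-state limits require a continuous update map. The smooth strongly convex case is treated in \cite{pflug,sayed,ddb,cmm,wang}. Non-differentiable but contractive updates are treated in \cite{zhcx}. Twice differentiable risks with flat minima, either isotropic or separable, are treated in \cite{zmm}. For discontinuous updates, the closest work is \cite{ddj}. It proves a central limit theorem for averaged iterates with decaying step-sizes, assuming an active manifold and a smooth solution map. That limit lives in the tangent space of the manifold and does not determine the excess risk. Concentration on the scale $\mu$ at sharp minima is proved in \cite{lwy}, and the analysis of sparse LMS in \cite{crsb} assumes Gaussian errors. We know of no earlier exact expression for the excess risk over a general class of non-smooth risks.

Several of our tools have precedents. Stationarity identities such as (\ref{eq.virial}) are fluctuation-dissipation relations \cite{yaida}. Weighted-homogeneous approximations are known for smooth convex functions of finite type \cite{schulz}. They are used for Gibbs measures in \cite{ah,bras}, and the mean energy of a Gibbs measure is governed by the volume exponent of the sublevel sets \cite{watanabe}. The steady states studied here are not Gibbs measures in general. Convex analysis and transport are applied to Langevin algorithms in \cite{dmm}. Appendix~\ref{app.unique} combines the comparison of a transport map with its inverse, as in \cite{bgg}, with the triangular maps discussed in \cite{cgs}.

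{\em Notation}: Random quantities are in boldface, and $\Ex[\,\cdot\,;\mathcal E]$ is the expectation restricted to an event $\mathcal E$. For a symmetric matrix $\Theta$ we write $t^{\Theta}=\exp(\Theta\log t)$. The orthogonal projector onto a subspace $U$ is $P_U$, and $\ri$ denotes the relative interior. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$ with the problem fixed.

\section{Problem Formulation}
\subsection{Stochastic Sub-Gradient Algorithm}
Let $J(w)=\Ex Q(w;\x)$ for $w\in\real^M$, where the loss $Q$ is finite, convex in $w$ and integrable. Denote the minimizer of $J$ by $w^\star$. Fix a measurable choice $\widehat g(w;x)\in\partial Q(w;x)$ and put $g(w)=\Ex\widehat g(w;\x)\in\partial J(w)$. The algorithm is
\begin{equation}\label{eq.alg}
\w_i=\w_{i-1}-\mu\,\widehat g(\w_{i-1};\x_i),\qquad i\ge1,
\end{equation}
where the $\x_i$ are independent copies of $\x$, independent of $\w_0$.

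Sub-differentiation commutes with expectation \cite{bertsekas}. Hence there is a measurable $g^\star(x)\in\partial Q(w^\star;x)$ with $\Ex g^\star(\x)=0$. We fix any such selection and set
\[
R\define\Ex g^\star(\x)g^\star(\x)\tran .
\]

\subsection{The Steady-State Regime}
The chain (\ref{eq.alg}) has a discontinuous update and may be periodic. As in \cite{ying}, we therefore measure performance through weighted averages over time.

\begin{definition}[{\sc Steady state}]\label{def.ss}
A steady state consists, for each $\mu$ in a sequence tending to zero, of a run of (\ref{eq.alg}), a time $i_0$, and weights $r(j)\ge0$ that sum to one and vanish for $j<i_0$, such that
\begin{equation}\label{eq.ss}
\sup_{j\ge i_0}\Ex\|\w_j-w^\star\|^2=O(\mu),\qquad \epsilon_\mu\define\sum_{j\in\mathbb Z}|r(j)-r(j-1)|=o(\mu).
\end{equation}
\end{definition}

The weights may be uniform on $i_0\le j\le i_0+n$ with $n\mu\to\infty$. They may also be the exponential weights $r(j)\propto\kappa^{i_0+n-j}$ of \cite{ying} on the same interval, with $1-\kappa=o(\mu)$.

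Draw an index $\bs\tau$ with law $r$, independently of the run, and write
\[
\w=\w_{\bs\tau},\qquad \x=\x_{\bs\tau+1},\qquad \bg=\widehat g(\w;\x),\qquad \w^+=\w-\mu\bg .
\]
Then $\x$ is independent of $\w$. The quantities of interest are
\[
\ER\define\Ex J(\w)-J(w^\star),\qquad \MSD\define\Ex\|\w-w^\star\|^2,\qquad \Gamma\define\Ex\|\bg\|^2 .
\]
If the chain starts from an invariant law, these are the expectations under that law.

\subsection{Examples: SVM, LASSO and Total Variation}
We will follow four losses:
\begin{align*}
Q^{\rm svm}&=\tfrac{\rho}{2}\|w\|^2+\max\{0,1-\bs\gamma\h\tran w\},&
Q^{\rm lasso}&=\tfrac12(\bs\gamma-\h\tran w)^2+\delta\|w\|_1,\\
Q^{\rm tv}&=\tfrac12\|w-\x\|^2+\lambda\|Dw\|_1,&
Q^{\rm group}&=\tfrac12\|w-\x\|^2+\delta\|w\|,
\end{align*}
where $D$ forms differences of neighboring entries. The last three are {\em composite}. By this we mean that $Q(w;x)=\ell(w;x)+\Omega(w)$, with $\ell$ convex and differentiable in $w$ and $\Omega$ convex, and that $\widehat g(w;x)=\nabla\ell(w;x)+\omega(w)$ with $\omega(w)\in\partial\Omega(w)$. For composite losses we take
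\[
p\define\Ex\nabla\ell(w^\star;\x),\qquad g^\star(x)=\nabla\ell(w^\star;x)-p .
\]

\section{Modeling Conditions}
In this section, in Section~\ref{sec.perf} and in the appendices, we translate the problem so that $w^\star=0$ and $J(0)=0$.

\begin{assumption}[{\sc Second moments}]\label{as.mom}
There are constants $c_1,c_2$ such that $\Ex\|\widehat g(w;\x)\|^2\le c_1\|w\|^2+c_2$ for all $w$.
\end{assumption}

\begin{assumption}[{\sc Strong convexity}]\label{as.sc}
The risk $J$ is $\eta$-strongly convex for some $\eta>0$.
\end{assumption}

The noise and affine-Lipschitz conditions of \cite{ying} imply Assumption~\ref{as.mom} with $c_2=\sigma^2+f^2$. Since $g(w)\tran w\ge\eta\|w\|^2$, we have
\[
\Ex\|\w_i\|^2\le(1-2\mu\eta+\mu^2c_1)\,\Ex\|\w_{i-1}\|^2+\mu^2c_2 .
\]
From any fixed initial point, the first condition in (\ref{eq.ss}) therefore holds with $i_0=O(\mu^{-1}\log\mu^{-1})$.

The next condition concerns the sublevel sets $S_t\define\{w:J(w)\le t\}$.

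\begin{assumption}[{\sc Growth exponents}]\label{as.theta}
There is a symmetric matrix $\Theta$ such that, as $t\downarrow0$, the sets $t^{-\Theta}S_t$ converge in the Hausdorff metric to a compact convex set $K$ with non-empty interior.
\end{assumption}

This condition holds automatically for a large class. Call a function {\em tame} if its graph over some closed ball around $w^\star$ is subanalytic. Semialgebraic functions are tame, and so are finite sums and maxima of analytic functions and of the usual vector and matrix norms.

\begin{lemma}[{\sc Existence of the exponent matrix}]\label{lem.theta}
Let Assumption~\ref{as.sc} hold.
\begin{enumerate}
\item[(a)] Assumption~\ref{as.theta} holds if $J$ is tame. It also holds if $J=J_1+J_2$, where $J_2$ is convex and tame, and $J_1$ has a second-order Taylor expansion at $0$ with positive-definite Hessian.
\item[(b)] Under Assumption~\ref{as.theta}, $\Theta$ is unique and $\frac12I\le\Theta\le I$. Moreover,
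\begin{equation}\label{eq.V}
V\define\ker(I-\Theta)=\{y:\ \pm\eps y\in\partial J(0)\text{ for some }\eps>0\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the norms $N_t(y)=\max_{w\in S_t}|y\tran w|$.

(a) Let $J$ be tame. We use two standard facts \cite{vdm}. Functions defined from globally subanalytic sets by first-order formulas are globally subanalytic. Such a function of $t>0$ is, as $t\downarrow0$, either eventually zero or asymptotic to $ct^\theta$ with $c\ne0$ and $\theta$ rational.

Hence $N_t(y)\sim c(y)t^{\theta(y)}$ with $c(y)>0$ for each $y\neq0$. The sets $F_\theta=\{y:N_t(y)=O(t^\theta)\}$ are nested subspaces, so $\theta(y)$ takes finitely many values. For each such value $\theta$, let $E_\theta$ be the orthogonal complement in $F_\theta$ of the next smaller subspace. Let $\Theta$ act on $E_\theta$ as multiplication by $\theta$. Every non-zero $y\in E_\theta$ then has $\theta(y)=\theta$.

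Testing against a basis of eigenvectors shows that the sets $K_t=t^{-\Theta}S_t$ are uniformly bounded for small $t$. The support function of $K_t$ at a fixed point is a bounded globally subanalytic function of $t$, so it converges. Thus $K_t$ converges to a compact convex set $K$ containing $0$.

It remains to show that $K$ spans $\real^M$. For $s<1$, the inclusion $S_{st}\subset S_t$ gives $s^\Theta K\subset K$. So the span of $K$ and its orthogonal complement are invariant under the symmetric matrix $s^\Theta$. If the complement were non-trivial, it would contain a non-zero $y$ from some $E_\theta$. But then $c(y)=\max_{z\in K}|y\tran z|=0$, a contradiction.

For the second case, replace $J_1$ by its Taylor polynomial. This gives a strongly convex tame function $J'$, minimized at $0$, with $J(w)/J'(w)\to1$ as $w\to0$. For each $\eps>0$ and all small $t$, the set $S_t$ lies between the sublevel sets of $J'$ at the levels $(1\pm\eps)t$. The claim follows.

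(b) Under Assumption~\ref{as.theta}, $N_t(y)$ lies between two constant multiples of $\|t^\Theta y\|$. Hence $F_\theta$ is the sum of the eigenspaces with eigenvalue at least $\theta$, and this determines $\Theta$. The set $S_t$ contains a ball with radius of order $t$ and lies in the ball of radius $\sqrt{2t/\eta}$. This bounds the eigenvalues. Finally, $y\in F_1$ means that $|y\tran w|\le CJ(w)$ near $0$ for some $C>0$, that is, $\pm y/C\in\partial J(0)$.
\end{IEEEproof}

We call $V$ the {\em kink subspace} and put $U=V^\perp$. We write $z=u+v$ with $u\in U$ and $v\in V$, and denote by $R_U$ the block of $R$ on $U$. Define the rescaled risk and its limit by
\[
\Psi_\mu(z)\define\mu^{-1}J(\mu^\Theta z),\qquad \Psi(z)\define\inf\{s>0:z\in s^\Theta K\}\in[0,\infty].
\]
Then $\Psi(s^\Theta z)=s\Psi(z)$, and $\Psi(z)>0$ for $z\ne0$. For every $s>0$, the set $\{\Psi_\mu\le s\}$ converges to $s^\Theta K=\{\Psi\le s\}$. It follows that $\Psi_\mu$ epi-converges to $\Psi$:
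\begin{enumerate}
\item[(E1)] If $z_\mu\to z$, then $\liminf\Psi_\mu(z_\mu)\ge\Psi(z)$.
\item[(E2)] For every $z$ there are $z_\mu\to z$ with $\Psi_\mu(z_\mu)\to\Psi(z)$.
\end{enumerate}
In particular, $\Psi$ is closed and convex. By \cite[Thm.~7.17]{rw} we also have:
\begin{enumerate}
\item[(E3)] $\Psi_\mu\to\Psi$ uniformly on compact subsets of $\inte\dom\Psi$.
\end{enumerate}
Conversely, suppose that $\Psi_\mu$ converges on a dense set to a closed convex function with bounded sublevel sets and with a domain that has interior points. Then Assumption~\ref{as.theta} holds and that function is $\Psi$ \cite[Prop.~7.7, Thm.~7.17]{rw}.

For small $\mu$, convexity and the boundedness of $\{\Psi_\mu\le1\}$ give
\begin{equation}\label{eq.coercive}
\|z\|\le C(1+\Psi_\mu(z)).
\end{equation}
We fix a closed ball inside $\inte K$, with center $z^\circ$ and radius $r_0$. It lies in $\{\Psi_\mu\le1\}$ for small $\mu$.

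The last condition is not needed for the law (\ref{eq.main}). It says that the kink may bend but keeps its cross-section.

\begin{assumption}[{\sc Rigid kink}]\label{as.rigid}
We have $\Psi(u+v)=\Psi_0(u)+W(v-m(u))$, where $m:U\to V$ is smooth and $W:V\to[0,\infty)$ is convex with $W(0)=0$.
\end{assumption}

This holds trivially when $V=\{0\}$. The first two examples show that it also holds for the common risks with $V\ne\{0\}$.

\medskip\noindent{\bf Example 1 (Piecewise linear plus quadratic risks).}
The LASSO and Total-Variation risks, and the SVM risk over a finite training set, have the form
\[
J(w)=\max_k a_k\tran w+\tfrac12w\tran Hw,\qquad H>0,
\]
near the minimizer, with finitely many $a_k$. Let $\mathcal C=\{w:a_k\tran w\le0\text{ for all }k\}$. Take $U=\operatorname{span}\mathcal C$, $V=U^\perp$ and $\Theta=\frac12P_U+P_V$. For $u\in\ri\mathcal C$ we have $a_k\tran u<0$ unless $a_k\in V$. Therefore
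\[
\Psi_\mu(u+v)\to\tfrac12u\tran Hu+W(v),\qquad W(v)=\max\{a_k\tran v:a_k\in V\}.
\]
For $u\notin\mathcal C$ the limit is infinite. If $W(v)\le0$, then $u+\eps v\in\mathcal C$ for $u\in\ri\mathcal C$ and small $\eps>0$, which forces $v=0$. So Assumptions~\ref{as.theta} and~\ref{as.rigid} hold, with $m=0$ and $\dom\Psi_0=\mathcal C$. \hfill$\Box$

\medskip\noindent{\bf Example 2 (Active manifolds).}
Let $J$ be partly smooth \cite{lewis} relative to a $C^2$ manifold through $0$, and let $0\in\ri\partial J(0)$. Thus $J$ is $C^2$ along the manifold, $\partial J$ is continuous along it, and $\partial J(0)$ spans the normal space $V$. The point of the manifold above $\sqrt\mu\,u$ is $\sqrt\mu\,u+\mu\,m(u)+o(\mu)$ for a quadratic map $m$. The risk there is $\frac\mu2u\tran Hu+o(\mu)$, with $H>0$ on $U$. Apply the sub-gradient inequality at this point and at $\sqrt\mu\,u+\mu v$, using the continuity of $\partial J$ at the first and its outer semicontinuity at the second. With $\Theta=\frac12P_U+P_V$, this gives
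\[
\Psi_\mu(u+v)\to\tfrac12u\tran Hu+W(v-m(u)),
\]
where $W$ is the support function of $\partial J(0)$. Both assumptions hold again. \hfill$\Box$

\medskip\noindent{\bf Example 3 (Group LASSO at its threshold).}
Take $Q^{\rm group}$ with $M\ge2$ and $\Ex\x=(\delta,0,\ldots,0)$. Then $J(w)=\frac12\|w\|^2+\delta(\|w\|-w_1)$. Substituting $w=(\mu^{1/2}a,\mu^{3/4}b)$ with $b\in\real^{M-1}$ gives
\begin{equation}\label{eq.group}
\Theta=\diag\left(\tfrac12,\tfrac34,\ldots,\tfrac34\right),\qquad \Psi(a,b)=\frac{a^2}{2}+\frac{\delta\|b\|^2}{2a}\quad(a>0),
\end{equation}
and $\Psi=\infty$ for $a<0$. Here $V=\{0\}$, although $J$ is not differentiable at $0$. \hfill$\Box$

\section{Performance Analysis}\label{sec.perf}
Assumptions~\ref{as.mom}--\ref{as.theta} are in force, and a steady state is fixed. We put $\z=\mu^{-\Theta}\w=\bu+\bv$, and define $\z^+$ and $\bu^+$ from $\w^+$ in the same way.

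\subsection{Balance Relations}
For any function $\phi$,
\[
\Ex\phi(\w^+)-\Ex\phi(\w)=\sum_{j\ge i_0}\big(r(j-1)-r(j)\big)\,\Ex\phi(\w_j).
\]
So the laws of $\w$ and $\w^+$ differ by at most $\epsilon_\mu$ in total variation. Moreover, if $\phi$ is allowed to depend on $\mu$ but $|\phi(w)|\le C(\mu+\|w\|^2)$, then (\ref{eq.ss}) gives
\begin{equation}\label{eq.balance}
\Ex\phi(\w^+)-\Ex\phi(\w)=o(\mu^2).
\end{equation}
The choice $\phi(w)=\frac12\|w-b\|^2$, with $\|b\|=O(\sqrt\mu)$, yields
\begin{equation}\label{eq.virial}
\Ex g(\w)\tran(\w-b)=\frac\mu2\,\Gamma+o(\mu).
\end{equation}
Varying $b$ shows that $\Ex g(\w)\to0$. Taking $b=0$ and using $\Gamma\le c_2+O(\mu)$ shows that $\ER=O(\mu)$. Hence
\begin{equation}\label{eq.markov}
\Pb(\w\notin S_{N\mu})+\Pb(\w^+\notin S_{N\mu})\le C/N+o(1)
\end{equation}
for every $N>0$, and $\z$ is tight by (\ref{eq.coercive}).

\begin{lemma}[{\sc Sub-gradients in steady state}]\label{lem.noise}
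(a) The variables $\|\bg\|^2$ are uniformly integrable as $\mu\to0$.
(b) If $e$ is a unit eigenvector of $\Theta$ with eigenvalue $\theta$, then
\[
\Ex\big|e\tran(\bg-g^\star(\x))\big|=O(\mu^{1-\theta}).
\]
Consequently, $\Ex\|P_U(\bg-g^\star(\x))\|^2\to0$.
\end{lemma}

\begin{IEEEproof}
(a) On the cube $[-2,2]^M$, the convex function $Q(w;x)-Q(0;x)$ is at least $\widehat g(0;x)\tran w$. It is at most $\max_b\widehat g(b;x)\tran b$, where $b$ ranges over the vertices. Its sub-gradients on the unit ball are bounded by its oscillation on the cube, and hence by a square-integrable function of $x$. This bound also applies to $g^\star$. Outside the unit ball,
\[
\Ex[\|\bg\|^2;\|\w\|>1]\le(c_1+c_2)\,\Ex\|\w\|^2\to0 .
\]

(b) Let $\bs d=\bg-g^\star(\x)$ and $\bs\Delta(b)=Q(b;\x)-Q(0;\x)-g^\star(\x)\tran b$. Then $\bs\Delta\ge0$, $\Ex\bs\Delta(b)=J(b)$ and $\bs d\in\partial\bs\Delta(\w)$. Therefore $\bs d\tran(\w-b)\ge-\bs\Delta(b)$. For $b\in S_\mu$, relation (\ref{eq.virial}) now gives
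\[
\Ex|\bs d\tran(\w-b)|\le\Ex g(\w)\tran(\w-b)+2J(b)=O(\mu).
\]
Apply this to $b=\mu^\Theta z^\circ$ and to $b=\mu^\Theta(z^\circ+r_0e)$. The triangle inequality gives $r_0\mu^\theta\,\Ex|e\tran\bs d|=O(\mu)$. The last claim follows from (a).
\end{IEEEproof}

Thus, although the gradient noise may be discontinuous at the minimizer, its component in $U$ settles in steady state. In particular, $R_U$ does not depend on the selection $g^\star$.

\subsection{A Useful Bound}
The next inequality compares the risk at the iterate with the risk at its image under a gradient map. The map needs to be controlled only on a convex set. This matters because $\Psi$ may be infinite, so that a small displacement on a rare event could otherwise be very costly.

\begin{lemma}[{\sc Comparison inequality}]\label{lem.comp}
Let $\mathcal Z$ be a non-empty closed convex set and $\varphi$ a $C^2$ function, both possibly depending on $\mu$. Suppose that $\nabla^2\varphi\ge0$ and $J(\nabla\varphi)\le N\mu$ on $\mathcal Z$, for a fixed $N$. Put
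\[
\mathcal E=\{\w\in\mathcal Z,\ \w^+\in\mathcal Z\},\qquad \bs H=2\int_0^1(1-s)\nabla^2\varphi(\w-s\mu\bg)\,ds .
\]
Then
\begin{equation}\label{eq.comp}
\frac{\ER}{\mu}\le\frac1\mu\Ex[J(\nabla\varphi(\w));\w\in\mathcal Z]+N\,\Pb(\w\notin\mathcal Z)+\frac\Gamma2-\frac12\Ex[\bg\tran\bs H\bg;\mathcal E]+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\widetilde\varphi$ be the supremum of the tangent planes of $\varphi$ at the points of $\mathcal Z$. It is convex on $\real^M$ and equals $\varphi$ on $\mathcal Z$. All its sub-gradients lie in the compact convex set $S_{N\mu}$, so it is $O(\sqrt\mu)$-Lipschitz. Choose a measurable sub-gradient $b(w)$ that equals $\nabla\varphi(w)$ on $\mathcal Z$. The remainder
\[
\bs D=\widetilde\varphi(\w^+)-\widetilde\varphi(\w)+\mu\,\bg\tran b(\w)
\]
is non-negative, and it equals $\frac{\mu^2}{2}\bg\tran\bs H\bg$ on $\mathcal E$. Relation (\ref{eq.balance}) applies to $\widetilde\varphi-\widetilde\varphi(0)$ and gives
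\[
\Ex g(\w)\tran b(\w)=\mu^{-1}\Ex\bs D+o(\mu).
\]
Now take expectations in $J(\w)\le J(b(\w))+g(\w)\tran(\w-b(\w))$ and use (\ref{eq.virial}) with $b=0$.
\end{IEEEproof}

As a first application, take $\varphi=\frac12\|w\|^2$ and $\mathcal Z=S_{N\mu}$. Then (\ref{eq.comp}) reads
\[
\Ex\big(J(\w)/\mu-N\big)_+\le\tfrac12\Ex[\|\bg\|^2;\mathcal E^c]+o(1).
\]
By (\ref{eq.markov}) and Lemma~\ref{lem.noise}(a), we conclude that
\begin{equation}\label{eq.ui}
J(\w)/\mu\ \text{ is uniformly integrable as }\mu\to0 .
\end{equation}
The same then holds for $\|\w\|^2/\mu$ and, by (\ref{eq.coercive}), for $\|\z\|$.

\subsection{Exact Excess Risk}
\begin{theorem}[{\sc Equipartition law}]\label{thm.er}
Let Assumptions~\ref{as.mom}--\ref{as.theta} hold. (Assumption~\ref{as.theta} is automatic for tame risks.) In every steady state,
\begin{equation}\label{eq.er}
\ER=\frac\mu2\,\Ex\bg\tran\Theta\,\bg+o(\mu)=\frac\mu2\Big(\Tr(\Theta R)+\Gamma-\Tr(R)\Big)+o(\mu).
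\end{equation}
In particular,
\begin{equation}\label{eq.sandwich}
\frac\mu4\Gamma-o(\mu)\le\ER\le\frac\mu2\Gamma+o(\mu).
\end{equation}
If $V=\{0\}$, then $\ER=\frac\mu2\Tr(\Theta R)+o(\mu)$.
\end{theorem}

\begin{IEEEproof}
Fix $s>0$, $\eps\in(0,1)$ and $N>0$, and define
\[
Tz=(1-\eps)s^\Theta z+\eps z^\circ .
\]
We claim that, for small $\mu$,
\begin{equation}\label{eq.dilate}
\Psi_\mu(Tz)\le s\Psi_\mu(z)+2\eps\qquad\text{whenever }\Psi_\mu(z)\le N.
\end{equation}
Otherwise, along a subsequence, there are violating points $z_\mu\to z$ with $\Psi_\mu(z_\mu)\to l\le N$. By (E1), $\Psi(s^\Theta z)=s\Psi(z)\le sl$. Since $z^\circ\in\inte K$, the point $Tz$ is interior to $\dom\Psi$. Then (E3) and convexity give
\[
\Psi_\mu(Tz_\mu)\to\Psi(Tz)\le sl+\eps,
\]
which is a contradiction.

Because $\Theta$ is symmetric, $T$ is a gradient map in the original coordinates. Indeed, the convex function
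\[
\varphi(w)=\tfrac{1-\eps}{2}\,w\tran s^\Theta w+\eps\,w\tran\mu^\Theta z^\circ
\]
satisfies $\nabla\varphi(\mu^\Theta z)=\mu^\Theta Tz$. Apply Lemma~\ref{lem.comp} with $\mathcal Z=S_{N\mu}$ and level $sN+2\eps$. Outside $\mathcal Z$ this level is at most $s\Psi_\mu(\z)+2\eps$. So the first two terms on the right of (\ref{eq.comp}) add up to at most $s\,\ER/\mu+2\eps$, and
\[
(1-s)\frac{\ER}{\mu}\le2\eps+\frac\Gamma2-\frac{1-\eps}{2}\,\Ex[\bg\tran s^\Theta\bg;\mathcal E]+o(1).
\]
Let $\mu\to0$, then $N\to\infty$, then $\eps\to0$. By (\ref{eq.markov}) and Lemma~\ref{lem.noise}(a),
\begin{equation}\label{eq.twosided}
\limsup_{\mu\to0}\left[(1-s)\frac{\ER}{\mu}-\frac12\Ex\bg\tran(I-s^\Theta)\bg\right]\le0\qquad\text{for every }s>0.
\end{equation}
Now $I-s^\Theta=(1-s)\Theta+O((1-s)^2)$ as $s\to1$, and $\Gamma$ is bounded. Divide (\ref{eq.twosided}) by $|1-s|$. Letting $s\uparrow1$ gives the upper bound in the first equality of (\ref{eq.er}), and letting $s\downarrow1$ gives the lower bound.

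The matrix $I-\Theta$ vanishes on $V$. Hence Lemma~\ref{lem.noise}(b) gives $\Ex\bg\tran(I-\Theta)\bg\to\Tr((I-\Theta)R)$, which is the second equality. If $V=\{0\}$, the same lemma gives $\Gamma\to\Tr(R)$. The bounds (\ref{eq.sandwich}) follow from $\frac12I\le\Theta\le I$.
\end{IEEEproof}

The only quantity in (\ref{eq.er}) that depends on the run is the scalar $\Gamma=\mu^{-2}\Ex\|\w^+-\w\|^2$, which can be estimated from the step lengths. It often has a closed form.

\begin{corollary}[{\sc Composite losses}]\label{cor.comp}
For a composite loss, $\Gamma=\Tr(R)+\Ex\|g(\w)\|^2+o(1)$. If moreover $\|\omega(\w)\|$ tends in probability to a constant $\omega_0$, then
\begin{equation}\label{eq.closed}
\ER=\frac\mu2\Big(\Tr(\Theta R)+\omega_0^2-\|p\|^2\Big)+o(\mu).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The gradient of a differentiable convex function is continuous. Hence
\begin{equation}\label{eq.additive}
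\bg-g(\w)-g^\star(\x)\to0
\end{equation}
in probability, and also in mean square by Lemma~\ref{lem.noise}(a). The first claim follows because $\x$ and $\w$ are independent. Likewise $g(\w)-p-\omega(\w)\to0$ in probability, so $\Ex\|g(\w)-p\|^2\to\omega_0^2$ by uniform integrability. Since $\Ex g(\w)\to0$, we obtain $\Ex\|g(\w)\|^2\to\omega_0^2-\|p\|^2$.
\end{IEEEproof}

The $\ell_1$-norm, sums of Euclidean norms over disjoint groups, and the nuclear norm all have sub-gradients of constant length outside a null set. For these regularizers, (\ref{eq.closed}) applies whenever the iterates have densities.

\medskip\noindent{\bf Remark \#1}: Some regularity is necessary, even for the lower bound in (\ref{eq.sandwich}). Let $M=1$, let $\x=\pm1$ with equal probability, and take $Q(w;x)=J(w)+xw$ with
\[
J(w)=\frac{w^2}{2}+\sum_{k\ge1}\frac{1}{k!}\Big(|w|-\frac{1}{(k+1)!}\Big)_+ .
\]
Assumptions~\ref{as.mom} and~\ref{as.sc} hold, and $\Gamma\ge1$. Put $l=1/(k+1)!$ and $\mu=\sqrt k\,l^2$, and let $k\to\infty$. For $|w|\le l$ we have $J(w)\le3l^2=o(\mu)$. For $|w|>l$ we have $g(w)w\ge(k+1)l^2$, so (\ref{eq.virial}) gives $\Pb(|\w|>l)\to0$. The proofs of (\ref{eq.virial}) and (\ref{eq.ui}) did not use Assumption~\ref{as.theta}. Therefore $\ER=o(\mu)$ along this sequence. \hfill$\blacksquare$

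\subsection{Limiting Distribution and Mean-Square Deviation}
Decompose $U=U_1\oplus\cdots\oplus U_q$ into eigenspaces of $\Theta$, with eigenvalues $\frac12=\theta_1<\cdots<\theta_q<1$. We allow $U_1=\{0\}$. Let $u_j$, $R_j$ and $\nabla_j$ denote the corresponding component, diagonal block of $R$, and partial gradient.

Under Assumption~\ref{as.rigid}, call $T:U\to U$ a {\em test map} if $\Psi_0\circ T$ is bounded and the components of $T$ have the form
\[
T_j(u)=\nabla_j\varphi_j(u_1,\ldots,u_j),
\]
with each $\varphi_j$ smooth and convex in $u_j$. We say that a probability law $\pi$ on $U$ is an {\em equilibrium} if, for all test maps,
\begin{equation}\label{eq.vi}
\int\Big[\Psi_0(u)+\frac12\sum_{j=1}^q\Tr\big(R_j\nabla_j^2\varphi_j(u)\big)\Big]d\pi\le\int\Psi_0(Tu)\,d\pi+\frac12\Tr(R_U).
\end{equation}
This inequality takes the place of the stationary Fokker--Planck equation. It remains meaningful when $\Psi_0$ takes infinite values and when the blocks evolve on different time scales.

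\begin{theorem}[{\sc Steady-state distribution}]\label{thm.law}
Let Assumptions~\ref{as.mom}--\ref{as.rigid} hold.
\begin{enumerate}
\item[(a)] Every limit law of $\bu$ is an equilibrium, and all equilibria have the same marginal $\pi_1$ on $U_1$. In every steady state, $\w/\sqrt\mu$ converges in law to $\pi_1$, and
\[
\MSD=\mu\int\|u_1\|^2d\pi_1+o(\mu).
\]
\item[(b)] Suppose also that the loss is composite and that $P_Vg^\star(\x)$ has an almost everywhere positive density on $V$. Then the chain
\begin{equation}\label{eq.fast}
\bs\zeta_i=\bs\zeta_{i-1}-\nabla W(\bs\zeta_{i-1})-P_Vg^\star(\x_i)
\end{equation}
has a unique invariant law. If $\bs\zeta$ has this law, then $\bv-m(\bu)$ converges in law to $\bs\zeta$ and is asymptotically independent of $\bu$. Moreover,
\[
\Gamma\to\Tr(R)+\Ex\|\nabla W(\bs\zeta)\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The first sentence is proved in Appendices~\ref{app.vi} and~\ref{app.unique}. Since $\z$ is tight, $\w/\sqrt\mu-\bu_1\to0$ in probability. The second moments converge by (\ref{eq.ui}).

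(b) The vector $\bs y=\mu^{\Theta-I}g(\w)$ belongs to $\partial\Psi_\mu(\z)$. Conditioning on $\w$ in Lemma~\ref{lem.noise}(b) shows that $\Ex\|\bs y\|=O(1)$. Pass to a subsequence along which $(\z,\bs y,g^\star(\x))$ converges in law to $(\z_\infty,\bs y_\infty,\bs s)$. Here $\bs s$ is independent of the first two variables. Put $\bs\zeta=\bv_\infty-m(\bu_\infty)$.

By Skorokhod's representation, (E1) and (E2), the sub-gradient inequality passes to the limit. Hence $\bs y_\infty\in\partial\Psi(\z_\infty)$, and so $P_V\bs y_\infty\in\partial W(\bs\zeta)$. Next, $\z^+=\z-\mu^{I-\Theta}\bg$ has the same limit law as $\z$. By (\ref{eq.additive}), the pairs
\[
(\bu_\infty,\bs\zeta)\qquad\text{and}\qquad(\bu_\infty,\ \bs\zeta-P_V\bs y_\infty-P_V\bs s)
\]
have the same law. It follows that $\bs\zeta$ has a density, so $P_V\bs y_\infty=\nabla W(\bs\zeta)$ almost surely. It also follows that the conditional law of $\bs\zeta$ given $\bu_\infty$ is invariant for (\ref{eq.fast}). A chain with almost everywhere positive transition densities has at most one invariant law. This proves convergence and independence. The limit of $\Gamma$ follows from Corollary~\ref{cor.comp} and Lemma~\ref{lem.noise}, since $P_Ug(\w)\to0$ and $P_Vg(\w)=P_V\bs y$.
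\end{IEEEproof}

\medskip\noindent{\bf Remark \#2}: In Examples 1 and 2 we have $U=U_1$, and $\Psi_0(u)=\frac12u\tran H_Uu$ on a closed convex cone $\mathcal C$. Here $H_U$ is the block of $H$ on $U$, and $\mathcal C=U$ in Example 2. Consider the Ornstein--Uhlenbeck process with normal reflection in $\mathcal C$:
\begin{equation}\label{eq.rou}
d\bu_t=-H_U\bu_t\,dt+R_U^{1/2}d\bs B_t-d\bs k_t ,
\end{equation}
where $d\bs k_t$ is an outward normal to $\mathcal C$ at $\bu_t$. This equation is well posed \cite{cepa}. Two solutions driven by the same noise approach each other exponentially fast, so there is a unique invariant law, with finite second moment.

Apply It\^o's formula to $\frac12\|u\|^2-\varphi_1(u)$ in stationarity. We have $(\bu_t-T\bu_t)\tran d\bs k_t\ge0$ and $(u-Tu)\tran H_Uu\ge\Psi_0(u)-\Psi_0(Tu)$, which give (\ref{eq.vi}). Thus $\pi_1$ is the invariant law of (\ref{eq.rou}). Since $\mathcal C$ is a cone, $\bu_t\tran d\bs k_t=0$, and It\^o's formula for $\|u\|^2$ gives
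\begin{equation}\label{eq.cone}
\int u\tran H_Uu\,d\pi_1=\tfrac12\Tr(R_U).
\end{equation}
If $\mathcal C=U$, then $\pi_1$ is Gaussian and
\begin{equation}\label{eq.msd}
\MSD=\frac\mu2\Tr(H_U^{-1}R_U)+o(\mu).
\end{equation}
\hfill$\blacksquare$

\subsection{Exponential Smoothing}
We now consider the smoothed iterate $\bar\w=\sum_jr(j)\w_j$, with the weights of Definition~\ref{def.ss}. The window may be arbitrarily long. By convexity, the excess risk of $\bar\w$ is at most the value in Theorem~\ref{thm.er}. The next result shows what remains of it.

\begin{corollary}[{\sc Smoothed iterate}]\label{cor.smooth}
Let Assumptions~\ref{as.mom}--\ref{as.theta} hold.
\begin{enumerate}
\item[(a)] If $R_U>0$ and $0\notin\ri\partial J(0)$, then $\liminf\mu^{-1}\Ex J(\bar\w)>0$.
\item[(b)] Under Assumption~\ref{as.rigid}, $\Ex\|\bar\w\|^2=\mu\,\|\int u_1\,d\pi_1\|^2+o(\mu)$.
\item[(c)] Under the conditions of Theorem~\ref{thm.law}(b), with $U=U_1$ and $R_U>0$, let $\z_\infty$ denote the limit in law of $\z$. Then
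\[
\Ex J(\bar\w)=\mu\,\Psi(\Ex\z_\infty)+o(\mu).
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We first show that, if $R_U>0$, no limit law of $\bu$ is concentrated on a hyperplane $\{a\tran u=c\}$ of $U$. Suppose one is, with $\|a\|=1$, and let $j$ be the last index with $a_j\ne0$. Define the convex function
\[
\varphi(w)=w\tran\mu^\Theta z^\circ+r_0\mu^{2\theta_j}\sqrt{\eps^2+(a\tran\mu^{-\Theta}w-c)^2}.
\]
The vector $\mu^{-\Theta}\nabla\varphi$ stays within $r_0$ of $z^\circ$, so Lemma~\ref{lem.comp} applies with $\mathcal Z=\real^M$ and $N=1$. Along the subsequence in question, $\bs H$ is bounded and tends in probability to $r_0\eps^{-1}a_ja_j\tran$. Then (\ref{eq.comp}) and Lemma~\ref{lem.noise} give $r_0\eps^{-1}a_j\tran R_ja_j\le2+c_2$. This is false for small $\eps$.

(a) By (\ref{eq.V}), there is $y\in\partial J(0)$ with $y\notin V$. Let $j$ be the first index with $y_j\ne0$. Pass to a subsequence along which $\z$ converges in law to $\z_\infty$. Dividing $y\tran\mu^\Theta\z\le\mu\Psi_\mu(\z)$ by $\mu^{\theta_j}$ gives $y_j\tran\z_\infty\le0$. This variable is not almost surely zero, so $\Ex\z_\infty\ne0$. By Jensen's inequality, uniform integrability and (E1),
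\[
\liminf\mu^{-1}\Ex J(\bar\w)\ge\liminf\Psi_\mu(\Ex\z)\ge\Psi(\Ex\z_\infty)>0 .
\]
Every subsequence has such a further subsequence, so (a) follows.

(b), (c) Let $\phi$ be a bounded continuous function of $u_1$ in case (b), and of $z$ in case (c), with zero mean under the limit law. Write $\z^{(j)}=\mu^{-\Theta}\w_j$. We claim that $\sum_jr(j)\phi(\z^{(j)})\to0$ in probability. Choose integers $n$ with $n\mu\to\infty$ and $n\epsilon_\mu\to0$, and put
\[
\bs Y_j=\frac1n\sum_{k=0}^{n-1}\phi(\z^{(j+k)}),\qquad \bar{\bs Y}_j=\Ex[\bs Y_j\mid\w_0,\ldots,\w_j].
\]
Replacing $\phi(\z^{(j)})$ by $\bs Y_j$ changes the weighted sum by $O(n\epsilon_\mu)$. The differences $\bs Y_j-\bar{\bs Y}_j$ are centered and are uncorrelated at lags of $n$ or more. Since $r(j)\le\epsilon_\mu$, their weighted sum has variance $O(n\epsilon_\mu)$.

It remains to show that $\sup_{j\ge i_0}\Ex|\bar{\bs Y}_j|\to0$. Otherwise, after changing the sign of $\phi$ if necessary, there are $c>0$ and, along a subsequence, times $j\ge i_0$ with $\Pb(\bar{\bs Y}_j>c)\ge c$. Condition on this event and restart the run at time $j$. With uniform weights on $n$ steps, this is again a steady state. In it $\Ex\phi(\z)\ge c$, which contradicts Theorem~\ref{thm.law}. The claim is proved.

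By truncation and the uniform integrability of $\|\z\|$, we obtain convergence in probability: $\bar\w/\sqrt\mu\to\int u_1\,d\pi_1$ in case (b), and $\mu^{-\Theta}\bar\w\to\Ex\z_\infty$ in case (c). Since $\bar\w$ is a conditional expectation of $\w$, (\ref{eq.ui}) shows that $J(\bar\w)/\mu$ and $\|\bar\w\|^2/\mu$ are uniformly integrable. This proves (b). In case (c), the first paragraph shows that $\Ex\z_\infty$ is interior to $\dom\Psi=\dom\Psi_0+V$. So (E3) applies and gives the result.
\end{IEEEproof}

\subsection{Interpretation of Results}
\begin{enumerate}
\item[(1)] The factor of two between (\ref{eq.smooth}) and (\ref{eq.ys}) is real across kinks and absent in smooth directions. A direction with exponent $\theta$ contributes $\theta\mu/2$ times the mean-square sub-gradient in that direction.
\item[(2)] In the setting of (\ref{eq.closed}), the exact counterparts of $\sigma^2$ and $f^2$ are $\Tr(\Theta R)$ and $\omega_0^2-\|p\|^2$. The second term is the cost of oscillating across the kink. It persists without noise.
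\item[(3)] Smoothing removes the fluctuations but leaves their mean. If strict complementarity fails and $R_U>0$, the excess risk stays of order $\mu$ however long the window is.
\item[(4)] The results are first-order statements for a fixed problem, and we do not quantify the $o(\mu)$ terms. Without Assumption~\ref{as.rigid}, the law (\ref{eq.er}) still holds, but we do not claim convergence in distribution.
\end{enumerate}

\section{Applications}
We return to the original coordinates, with minimizer $w^\star$.

\medskip\noindent{\bf Example 4 (LASSO problem).}
Let $\bs\gamma=\h\tran w^o+\bs n$, with $R_h=\Ex\h\h\tran>0$ and $\Ex\|\h\|^4<\infty$. Suppose that $\bs n$ is independent of $\h$ and has zero mean, finite variance and a density. Suppose also that no entry of $\h$ has an atom at zero. Then no entry of $\w_i$ vanishes for $i\ge1$, almost surely, so $\omega_0^2=M\delta^2$.

Here $p=R_h(w^\star-w^o)$, and $R$ is the covariance of $\h(\bs\gamma-\h\tran w^\star)$. In Example 1, $U$ is spanned by the coordinates in $\mathcal A=\{k:|p_k|=\delta\}$. Corollary~\ref{cor.comp} gives
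\begin{equation}
\ER=\frac\mu4\sum_{k\in\mathcal A}R_{kk}+\frac\mu2\sum_{k\notin\mathcal A}\big(R_{kk}+\delta^2-p_k^2\big)+o(\mu).
\end{equation}
If $\mathcal A$ is the support of $w^\star$, then (\ref{eq.msd}) gives
\[
\MSD=\frac\mu2\Tr\big([R_h]_{\mathcal A\mathcal A}^{-1}\,R_{\mathcal A\mathcal A}\big)+o(\mu).
\]
The zero coordinates thus add nothing to the MSD at first order. Yet each of them adds more than twice as much to the excess risk as a non-zero coordinate with the same noise power. \hfill$\Box$

\medskip\noindent{\bf Example 5 (SVM problem).}
Let $\bs\gamma=\pm1$, and let the features be normalized so that $\|\h\|=1$. We have $\bg=\rho\w-\bs I\bs\gamma\h$, where $\bs I$ is the indicator of $\bs\gamma\h\tran\w\le1$. From $\Ex\bg\to0$ we get $\Ex\bs I\bs\gamma\h\tran\w\to\rho\|w^\star\|^2$. Also $\Ex\bs I(1-\bs\gamma\h\tran\w)$ is the mean hinge loss, which tends to $J(w^\star)-\frac\rho2\|w^\star\|^2$. Adding the two limits gives that of $\Ex\bs I$, and hence
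\begin{equation}
\Gamma\to\Gamma_0\define J(w^\star)+\Big(\frac\rho2-\rho^2\Big)\|w^\star\|^2 .
\end{equation}
If the risk has a second-order Taylor expansion at $w^\star$, then $\Theta=\frac12I$ and $\ER=\frac\mu4\Gamma_0+o(\mu)$. If instead the data are drawn from a finite training set, then Example 1, Theorem~\ref{thm.er} and (\ref{eq.cone}) give
\begin{equation}
\ER=\frac\mu2\Gamma_0-\frac\mu4\Tr(R_U)+o(\mu),\qquad \MSD=\frac{\mu}{2\rho}\Tr(R_U)+o(\mu).
\end{equation}
No general-position condition on the support vectors is needed. \hfill$\Box$

\medskip\noindent{\bf Example 6 (Total-Variation denoising).}
Suppose that a fresh observation $\x_i\sim\mathcal N(x^o,\sigma_x^2I)$ arrives at each step. Theorems~\ref{thm.er} and~\ref{thm.law} and relation (\ref{eq.cone}) give
\begin{align*}
\ER&=\frac{\mu\sigma_x^2}{4}\dim U+\frac{\mu\sigma_x^2}{2}\dim V+\frac\mu2\Ex\|\nabla W(\bs\zeta)\|^2+o(\mu),\\
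\MSD&=\frac{\mu\sigma_x^2}{2}\dim U+o(\mu).
\end{align*}
The term involving $\bs\zeta$ is determined by the chain (\ref{eq.fast}), which does not depend on $\mu$.

Strict complementarity fails already for a staircase. Take the one-dimensional signal $x^o=(-1,0,\ldots,0,1)$, with at least two zeros, and any $\lambda\in(0,1)$. Then $w^\star=(1-\lambda)x^o$, and $\mathcal C$ consists of the vectors whose middle entries are non-decreasing. The invariant law of (\ref{eq.rou}) is $\mathcal N(0,\frac12\sigma_x^2I)$ conditioned on $\mathcal C$. The rescaled errors on the middle step are therefore distributed in the limit as a sorted Gaussian sample. By Corollary~\ref{cor.smooth}, smoothing leaves their mean, which is a ramp with height of order $\sqrt\mu$. \hfill$\Box$

\medskip\noindent{\bf Example 7 (Group LASSO problem).}
In Example 3, let $\x$ have covariance $R>0$, with diagonal blocks $R_1$ (a scalar) and $R_2$. Theorem~\ref{thm.er} gives a coefficient that appears in neither (\ref{eq.smooth}) nor (\ref{eq.ys}):
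\begin{equation}
\ER=\mu\Big(\frac14R_1+\frac38\Tr(R_2)\Big)+o(\mu).
\end{equation}
To find the MSD, let $\bs a>0$ have a density $\varpi(a)$ proportional to $a^{k}e^{-a^2/R_1}$, where $k=\Tr(R_2)/(2R_1)$. Given $\bs a$, let $\bs b\sim\mathcal N(0,\bs aR_2/(2\delta))$, and put $\bs\xi=(\bs a,\bs b)$. From (\ref{eq.group}),
\[
\nabla_b\Psi=\frac{\delta b}{a},\qquad \Ex[\partial_a\Psi(\bs\xi)\mid\bs a=a]=a-\frac{\Tr(R_2)}{4a}=-\frac{R_1}{2}\,\frac{\varpi'(a)}{\varpi(a)}.
\]
Let $T$ be a test map, so that $T_1$ depends on $a$ only. Integration by parts in $b$ and in $a$, with $\varpi(0)=0$, gives
\[
\Ex\nabla\Psi(\bs\xi)\tran(\bs\xi-T\bs\xi)=\frac12\sum_{j=1}^2\Ex\Tr\big(R_j(I-\nabla_j^2\varphi_j(\bs\xi))\big).
\]
By convexity, the law of $\bs\xi$ is an equilibrium. Theorem~\ref{thm.law} then shows that $\pi_1$ has density $\varpi$, and
\begin{equation}
\MSD=\mu\Big(\frac12R_1+\frac14\Tr(R_2)\Big)+o(\mu).
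\end{equation}
A reflected diffusion on the critical ray would predict only the first term. The second comes from the fluctuations of size $\mu^{3/4}$, which push the iterate outward along the ray. For isotropic noise they multiply the MSD by $(M+1)/2$. \hfill$\Box$

\appendices
\section{Derivation of the Equilibrium Inequality (\ref{eq.vi})}\label{app.vi}
Under Assumption~\ref{as.rigid}, $\Psi_0(u)=\min_v\Psi(u+v)$ is closed and convex, with compact sublevel sets. The ball of radius $r_0$ around $u^\circ=P_Uz^\circ$ lies in the interior of $\{\Psi_0\le1\}$.

Let $\z$ converge in law to $\z_\infty=\bu_\infty+\bv_\infty$ along a subsequence. By (E1), Skorokhod's representation and Fatou's lemma,
\begin{equation}\label{eq.fatou}
\Ex\Psi_0(\bu_\infty)+\Ex W(\bv_\infty-m(\bu_\infty))\le\liminf\ER/\mu<\infty .
\end{equation}
Fix a test map $T$ and put $C_T=\sup\Psi_0\circ T$. Fix also $\eps\in(0,1)$, a continuous compactly supported function $\chi:U\to[0,1]$, and $N>0$. Let $Z$ be a compact convex neighborhood of $\{\Psi\le N\}$ on which $W(v-m(u))\le N+1$. It contains $\{\Psi_\mu\le N\}$ for small $\mu$.

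Choose $c>0$ with $c\|u\|\le r_0$ on $Z$, and set
\[
\varphi_j^\eps=(1-\eps)\varphi_j+\eps\Big(u_j\tran u_j^\circ+\frac c2\|u_j\|^2\Big),\qquad T^\eps u=(1-\eps)Tu+\eps(u^\circ+cu).
\]
On $Z$, the map $T^\eps$ takes values in a compact subset of $\inte\dom\Psi_0$, and $\Psi_0(T^\eps u)\le\Psi_0(Tu)+\eps$. Define $\varphi$ in the original coordinates by
\[
\varphi(\mu^\Theta z)=\sum_{j=1}^q\mu^{2\theta_j}\varphi_j^\eps(u)+\mu^2\Big[\frac12\|v\|^2+v\tran\big(m(T^\eps u)-m(u)\big)\Big].
\]
Each derivative with respect to the $k$th block of $w$ produces a factor $\mu^{-\theta_k}$. The $j$th summand depends only on the blocks with $\theta_k\le\theta_j$. Hence, uniformly on $Z$,
\begin{align}
\mu^{-\Theta}\nabla\varphi(\mu^\Theta z)&=T^\eps u+\big(v-m(u)+m(T^\eps u)\big)+o(1),\label{eq.grad}\\
\nabla^2\varphi(\mu^\Theta z)&=\diag\big(\nabla_1^2\varphi_1^\eps,\ldots,\nabla_q^2\varphi_q^\eps,I_V\big)+o(1).\label{eq.hess}
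\end{align}
Since $\nabla_j^2\varphi_j^\eps\ge\eps cI$, the Hessian (\ref{eq.hess}) is positive definite for small $\mu$. By (\ref{eq.grad}) and (E3), uniformly on $Z$,
\[
\mu^{-1}J(\nabla\varphi(\mu^\Theta z))\to\Psi_0(T^\eps u)+W(v-m(u)).
\]
So Lemma~\ref{lem.comp} applies with $\mathcal Z=\mu^\Theta Z$ and level $N+C_T+3$. We bound the terms on the right of (\ref{eq.comp}).

The last limit, multiplied by the indicator of $Z$, is bounded and upper semicontinuous. The upper limit of the first term is therefore at most
\[
\Ex\Psi_0(T\bu_\infty)+\eps+\Ex W(\bv_\infty-m(\bu_\infty)).
\]
The second term is at most $(N+C_T+3)\,\Pb(\Psi_\mu(\z)>N)$. By (\ref{eq.ui}), its upper limit tends to zero as $N\to\infty$.

For the remaining terms, note that $\bu^+-\bu\to0$ in probability and that $\nabla_j^2\varphi_j^\eps\ge(1-\eps)\chi\nabla_j^2\varphi_j$. Using (\ref{eq.hess}), Lemma~\ref{lem.noise} and the independence of $\x$ and $\bu$, we get
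\[
\Gamma-\Ex[\bg\tran\bs H\bg;\mathcal E]\le\Tr(R_U)-(1-\eps)\sum_j\Ex\chi(\bu)\Tr\big(R_j\nabla_j^2\varphi_j(\bu)\big)+C'\,\Ex[\|\bg\|^2;\mathcal E^c]+o(1).
\]
The contribution of $P_V\bg$ has cancelled, and $C'$ does not depend on $N$. By (\ref{eq.markov}) and Lemma~\ref{lem.noise}(a), the upper limit of the term with $\mathcal E^c$ tends to zero as $N\to\infty$.

Combine these bounds with (\ref{eq.fatou}) and cancel the finite expectation of $W$. Letting $N\to\infty$, $\eps\to0$ and $\chi\uparrow1$, in this order, gives (\ref{eq.vi}) for the law of $\bu_\infty$.

\section{Uniqueness of the Marginal $\pi_1$}\label{app.unique}
Let $\pi$ and $\pi'$ be equilibria, with energies $e=\int\Psi_0\,d\pi$ and $e'=\int\Psi_0\,d\pi'$. The test map $T=0$ shows that $e,e'\le\frac12\Tr(R_U)$. Fix $N>1$ and $\eps\in(0,1)$, and put $K_N=\{\Psi_0\le N\}$. Let $n$ be a centered isotropic Gaussian density on $U$, whose variance will be chosen at the end. Set $\nu=\pi*n$ and $\nu'=\pi'*n$.

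{\em Step 1: a triangular coupling.} We use the following facts \cite{mccann95,mccann97}. Given two positive probability densities on a Euclidean space, there is a finite convex function, unique up to a constant, whose gradient transports the first to the second. The gradient of its conjugate is the inverse transport. Almost everywhere, the Alexandrov Hessians of the two functions at corresponding points are positive definite and inverse to each other.

Apply this to the conditional law of the $j$th block under $\nu$, given the earlier blocks $a_{<j}$, and the corresponding law under $\nu'$, given $a'_{<j}$. Denote the convex function, normalized to vanish at zero, by $\psi_j(a_{<j},a'_{<j};\cdot)$. The conditional laws depend continuously on $a_{<j}$ and $a'_{<j}$. By uniqueness and the stability of cyclically monotone plans under weak limits \cite{mccann95}, so does $\psi_j$. In particular, it is jointly measurable.

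Draw $\bs a\sim\nu$ and set, successively,
\[
\bs a'_j=\nabla\psi_j(\bs a_{<j},\bs a'_{<j};\bs a_j).
\]
Where the gradient does not exist, use the sub-gradient of least norm. Then $\bs a'\sim\nu'$. Starting from $\bs a'$ and using the conjugate functions produces the same coupling. Let $\bs A_j$ be the Hessian of $\psi_j$ at $\bs a_j$, and put
\[
\bs b=(1-\eps)\frac{\bs a+\bs a'}{2}+\eps u^\circ .
\]
Viewed as a function $b(a)$ of $a$, this point has components $b_j=\nabla_j\phi_j(a_1,\ldots,a_j)$, where
\[
\phi_j=(1-\eps)\Big(\frac14\|a_j\|^2+\frac12\psi_j\Big)+\eps\,a_j\tran u_j^\circ .
\]
The function $\phi_j$ is strongly convex in $a_j$, and its Hessian at $\bs a$ is $\frac{1-\eps}{2}(I+\bs A_j)$.

{\em Step 2: conversion into a test map.} We construct a map $\widetilde T$ with values in $K_N$, one block at a time. Given $\widetilde T_1(a),\ldots,\widetilde T_{j-1}(a)$, let $L_j$ be the set of $y\in U_j$ such that these vectors, followed by $y$, are the first $j$ blocks of a point of $K_N$. This set is non-empty, compact and convex, and it depends only on $a_{<j}$. With $\phi_j^*$ denoting the conjugate in $a_j$, which is finite, define
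\[
\widetilde\phi_j(a_1,\ldots,a_j)=\max_{y\in L_j}\big\{y\tran a_j-\phi_j^*(y)\big\}+\min_{y\in L_j}\phi_j^*(y).
\]
Let $\widetilde T_j(a)$ be the maximizer of least norm. It is a sub-gradient of $\widetilde\phi_j$ in $a_j$. Also $|\widetilde\phi_j|\le C\|a_j\|$, where $C$ is the radius of $K_N$.

Consider a point $a$ at which every $\phi_j$ is differentiable in $a_j$. If $b(a)\in K_N$, induction on $j$ shows that the constraints are inactive and $\widetilde T(a)=b(a)$. Hence, almost everywhere,
\[
\Psi_0(\widetilde T(a))\le\min\{\Psi_0(b(a)),N\}.
\]
If $b(a)\in\inte K_N$, then $b_j\in\inte L_j$. The constraint then remains inactive near $a_j$, so $\widetilde\phi_j$ and $\phi_j$ have the same Hessian there.

The functions $\varphi_j=\widetilde\phi_j*n$ are smooth, are convex in $u_j$, and depend only on $u_1,\ldots,u_j$. They generate the map $T=\widetilde T*n$, which takes values in $K_N$ and is therefore a test map. Jensen's inequality gives $\Psi_0\circ T\le(\Psi_0\circ\widetilde T)*n$. The singular part of the Hessian of a convex function is positive semidefinite, so $\nabla_j^2\varphi_j\ge(\nabla_j^2\widetilde\phi_j)*n$. Substituting into (\ref{eq.vi}) and using the symmetry of $n$, we find
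\begin{equation}\label{eq.half}
e+\frac{1-\eps}{4}\,\Ex\Big[\sum_j\Tr\big(R_j(I+\bs A_j)\big);\ \bs b\in\inte K_N\Big]\le\Ex\min\{\Psi_0(\bs b),N\}+\frac12\Tr(R_U).
\end{equation}

{\em Step 3: adding the reverse inequality.} Viewing $\bs b$ as a function of $\bs a'$ gives (\ref{eq.half}) with $e'$ and $\bs A_j^{-1}$ in place of $e$ and $\bs A_j$. Since $\bs A_j+\bs A_j^{-1}\ge2I$, the sum of the two inequalities yields
\begin{equation}\label{eq.sum}
e+e'\le2\,\Ex\min\{\Psi_0(\bs b),N\}+\Tr(R_U)\big(\eps+\Pb(\bs b\notin\inte K_N)\big).
\end{equation}
On an enlarged probability space, write $\bs a=\bu+\bs\xi$ and $\bs a'=\bu'+\bs\xi'$, where $\bu\sim\pi$, $\bu'\sim\pi'$, and $\bs\xi,\bs\xi'$ have density $n$. Put $\bar\bu=(\bu+\bu')/2$. Choose the variance of $n$ so small that
\[
\Pb(\|\bs\xi\|+\|\bs\xi'\|>\eps r_0)\le\eps/N,
\]
which a union bound allows for any joint law. Outside this event, $\bs b=(1-\eps)\bar\bu+\eps\bs b^\circ$ with $\bs b^\circ$ interior to $\{\Psi_0\le1\}$. There $\Psi_0(\bs b)\le\Psi_0(\bar\bu)+\eps$, and $\bs b\in\inte K_N$ whenever $\bar\bu\in K_N$. Markov's inequality gives $\Pb(\bar\bu\notin K_N)\le\Tr(R_U)/(2N)$. Thus (\ref{eq.sum}) implies
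\begin{equation}\label{eq.defect}
\Ex\big[\Psi_0(\bu)+\Psi_0(\bu')-2\Psi_0(\bar\bu)\big]\le4\eps+\Tr(R_U)\Big(2\eps+\frac{\Tr(R_U)}{2N}\Big).
\end{equation}

Finally, the strong convexity of $J$ and the equality $\theta_1=\frac12$ give
\[
\Psi_\mu(z)+\Psi_\mu(z')-2\Psi_\mu\Big(\frac{z+z'}{2}\Big)\ge\frac\eta4\|u_1-u_1'\|^2 .
\]
This inequality passes to $\Psi$ by (E1) and (E2), and then to $\Psi_0$ by taking $v=m(u)$ and $v'=m(u')$. The left side of (\ref{eq.defect}) is therefore at least $\frac\eta4\Ex\|\bu_1-\bu_1'\|^2$. Since $\eps$ and $N$ were arbitrary, $\pi$ and $\pi'$ have the same marginal on $U_1$.

\end{document}
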